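\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\br}{\mathbf r}
\newcommand{\bx}{\mathbf x}
\newcommand{\be}{\mathbf e}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bt}{\boldsymbol\tau}
\newcommand{\ii}{\mathrm i}
\newcommand{\Me}{\mathcal M_e}
\allowdisplaybreaks

\title{\bf Existence and Stability of Circling Equilibria for\\ Beacon-referenced Mutual Pursuit in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two agents can keep station near a fixed beacon by pursuing each other while also steering with respect to the beacon. Galloway and Dey found circling equilibria of this three-dimensional system for identical agents. We give necessary and sufficient conditions for such equilibria with arbitrary gains and bearing offsets, for their original feedback law and for its later bearing-only version. The answer is in closed form when the product of beacon gain and beacon offset is the same for both agents. Otherwise it reduces to algebraic conditions on one variable. For identical agents we determine the local stability of every equilibrium. In particular, the stacked circles are always unstable, and the circle centered on the beacon is asymptotically stable exactly when the beacon offset is negative, with non-planar solutions approaching it at the exact rate $t^{-1/2}$. Equal beacon products rule out exponential stability. Unequal ones, with suitable large gains, make an explicit family of non-planar formations with prescribed radius and heights locally exponentially stable.
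\end{abstract}

\section{Introduction}

Pursuit is one of the simplest interactions from which coordinated motion can be built. Under the constant bearing (CB) strategy, an agent holds a fixed angle between its velocity and the line of sight to its target. Cyclic pursuit schemes produce circular and spiral formations in the plane \cite{MBF,PF}, and the work in \cite{GJK} develops CB pursuit in three dimensions. To fix the location and size of a formation, Galloway and Dey added a steering term that refers to a stationary beacon. They analyzed existence and stability of the resulting planar circling motions in \cite{GD15,GD18}.

The three-dimensional law was introduced in \cite{GD17} and studied for two agents with common gains and offsets. That paper characterizes the equilibria when the beacon offset $a_0$ vanishes. For $a_0\neq0$, its Proposition~4.2 gives sufficient conditions for a circle centered on the beacon and for a pair of stacked circles. Necessity, unequal offsets and stability are left open. Its simulations suggest that the centered circle attracts slowly and that the stacked circles have a very small region of attraction. The later work \cite{GD20} derives existence conditions for a bearing-only version of the law, with one or two beacons, and again assumes that the two agents are identical.

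Here we treat both laws, for two agents and one beacon, and obtain the following results. Stability always refers to the shape of the formation, that is, to the motion modulo rotations about the beacon.
\begin{itemize}
\item We characterize all equilibria for all parameter values (Propositions~\ref{p:equal} and~\ref{p:unequal}). For identical agents this proves that the list in \cite{GD17} is complete.
\item For identical agents we settle the local stability of each equilibrium (Propositions~\ref{p:saddle} and~\ref{p:identical}). The stacked circles are a saddle. The centered circle is unstable for $a_0>0$ and asymptotically stable for $a_0<0$. In the latter case we find the constant in the $t^{-1/2}$ decay of non-planar solutions.
\item If the product of beacon gain and beacon offset is common to the agents, no equilibrium is exponentially stable (Corollary~\ref{c:no}). Without this restriction, the law of \cite{GD17} can locally and exponentially stabilize agents on opposite sides of an axis, at any radius $R$ and any heights with $|\eta_1|>|\eta_2|$ and $\eta_2(\eta_1-\eta_2)\le 2R^2$ (Proposition~\ref{p:design}).
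\end{itemize}

Section~\ref{s:model} recalls the model, and Section~\ref{s:shape} reduces the equilibrium problem to two equations between plane vectors. We solve them in Section~\ref{s:exist}, study stability in Section~\ref{s:stab}, and turn to formation design in Section~\ref{s:design}. Section~\ref{s:concl} concludes.

\section{Modeling the Two-Agent System}\label{s:model}

\subsection{Agents as Self-Steering Particles}

Following \cite{JK,GD17}, agent $i\in\{1,2\}$ has position $\br_i\in\mathbb R^3$ and an orthonormal frame $[\bx_i,\mathbf y_i,\mathbf z_i]$, and it moves at unit speed under steering controls $u_i,v_i$:
\[
\dot\br_i=\bx_i,\qquad \dot\bx_i=u_i\mathbf y_i+v_i\mathbf z_i,\qquad
\dot{\mathbf y}_i=-u_i\bx_i,\qquad \dot{\mathbf z}_i=-v_i\bx_i .
\]
The beacon is at the origin, and $j$ always denotes the agent other than $i$. We write
\begin{gather*}
\rho=|\br_1-\br_2|,\qquad \rho_{ib}=|\br_i|,\qquad
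\be_i=(\br_i-\br_j)/\rho,\qquad \bb_i=\br_i/\rho_{ib},\\
\bar x_i=\bx_i\cdot\be_i,\qquad \bar x_{ib}=\bx_i\cdot\bb_i,\qquad \tilde x=\bx_1\cdot\bx_2,
\end{gather*}
and work where $\rho,\rho_{1b},\rho_{2b}>0$.

\subsection{Two Beacon-referenced Pursuit Laws}

Both laws have the form $u_i=\mathbf y_i\cdot\mathbf F_i$, $v_i=\mathbf z_i\cdot\mathbf F_i$, where
\[
\mathbf F_i=-(1-\lambda)\mu_i(\bar x_i-a_i)\be_i-\lambda\mu_i^b(\bar x_{ib}-a_{ib})\bb_i
+\frac k\rho\,\bx_i\times\big((\bx_i-\bx_j)\times\be_i\big).
\]
The weight is $\lambda\in(0,1)$, the gains are $\mu_i,\mu_i^b>0$, and the offsets are $a_i,a_{ib}\in[-1,1]$. The law of \cite{GD17} has $k=1-\lambda$, and that of \cite{GD20} has $k=0$. We allow any $k\in[0,1)$ and put
\[
\ell=1-k,\qquad m_i=(1-\lambda)\mu_i,\qquad n_i=\lambda\mu_i^b,\qquad
A_i=-m_ia_i,\qquad B_i=-n_ia_{ib}.
\]
Thus $\ell=\lambda$ for the law of \cite{GD17}. The results of Sections~\ref{s:shape}--\ref{s:stab} hold for all real $A_i,B_i$. We call the agents \emph{identical} if $m_i,n_i,A_i,B_i$ do not depend on $i$, and we then drop the index. In that case $B$ and the common beacon offset $a_0$ have opposite signs.

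\section{Closed Loop Dynamics and Rigid Rotations}\label{s:shape}

\subsection{Dynamics on the Effective Shape Space}

The closed loop consists of $\dot\br_i=\bx_i$ and
\begin{equation}\label{e:loop}
\begin{split}
\dot\bx_i={}&-(A_i+m_i\bar x_i)(\be_i-\bar x_i\bx_i)-(B_i+n_i\bar x_{ib})(\bb_i-\bar x_{ib}\bx_i)\\
&+\frac k\rho\big[\bar x_i(\bx_i-\bx_j)-(1-\tilde x)\be_i\big].
\end{split}
\end{equation}
It commutes with $O(3)$. The \emph{effective shape space} $\Me$ is the quotient of the state space by $SO(3)$. It is a smooth seven-dimensional manifold near states with $\br_1\times\bx_1\ne0$. A state is \emph{planar} if $\br_1,\br_2,\bx_1,\bx_2$ lie in one plane through the beacon. Planarity is preserved in both time directions.

As in \cite{GD17}, a \emph{circling equilibrium} is a solution on which $\rho,\rho_{ib},\bar x_i,\bar x_{ib},\tilde x$ are constant. These scalars determine the Gram matrix of $\br_1,\br_2,\bx_1,\bx_2$, so such a solution stays in one $SO(3)$-orbit. By equivariance it is a rigid rotation with a constant angular velocity $\Omega$. Since $\bx_i=\Omega\times\br_i$ is a unit vector, both agents are at distance $R=1/\kappa$ from the axis, where $\kappa=|\Omega|$. We count equilibria up to $O(3)$.

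\subsection{Constraints and Equilibrium Equations}

Consider any state with $\bx_i=\Omega\times\br_i$, and let $\phi$ be the azimuth of agent 2 minus that of agent 1. Give each agent its radial, tangential and axial unit vectors, with axial vector $\Omega/\kappa$ for agent 1 and $-\Omega/\kappa$ for agent 2. In the frame of agent $i$,
\[
\bx_i=(0,1,0),\qquad \bb_i=(\cos\theta_i,0,\sin\theta_i),\qquad \be_i=(p,s_i,q),
\]
where $|\theta_i|<\pi/2$, $s_1=s$, $s_2=-s$, $\kappa\rho p=1-\cos\phi$ and $\kappa\rho s=-\sin\phi$. Hence
\begin{equation}\label{e:geom}
p^2+s^2+q^2=1,\qquad \kappa\rho(p^2+s^2)=2p,\qquad \tan\theta_1+\tan\theta_2=\kappa\rho q .
\end{equation}
Conversely, each solution of \eqref{e:geom} with $\kappa,\rho>0$ describes one such state in $\Me$. These constraints force $p\ge0$ and $(p,q)\neq0$, so $|s|<1$. Reflection changes the signs of $q,\theta_1,\theta_2$, and we may take $q\ge0$. Put
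\[
\bu_i=(\cos\theta_i,\sin\theta_i),\qquad f_i=A_i+m_is_i,\qquad \gamma=1-ks^2>0 .
\]

\begin{lemma}
A state described by \eqref{e:geom} is a circling equilibrium with angular velocity $\Omega$ if and only if
\begin{equation}\label{e:bal}
B_i\bu_i+f_i\,(p,q)=\kappa\,(\ell+kq^2,\,-kpq),\qquad i=1,2 .
\end{equation}
In that case
\begin{equation}\label{e:cross}
B_i(q\cos\theta_i-p\sin\theta_i)=\kappa\gamma q .
\end{equation}
\end{lemma}

\begin{proof}
The condition is $\dot\bx_i=\Omega\times\bx_i=(-\kappa,0,0)$, whose tangential component holds automatically. We have $1-\tilde x=\kappa\rho p$, and $\bx_i-\bx_j$ has radial component $-\kappa\rho s_i$ and axial component $0$. The last term of \eqref{e:loop} therefore has radial component $-k\kappa(1-q^2)$ and axial component $-k\kappa pq$. So the left side of \eqref{e:bal} minus the right side gives the radial and axial components of $\Omega\times\bx_i-\dot\bx_i$. The inner product of \eqref{e:bal} with $(q,-p)$ is \eqref{e:cross}.
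\end{proof}

\section{Existence of Circling Equilibria for Arbitrary Parameters}\label{s:exist}

We start with $B_1=B_2$. This case contains the setting of \cite{GD17}, and it places no further restriction on the gains or on $a_1,a_2$.

\begin{proposition}\label{p:equal}
Consider the system \eqref{e:loop} with $B_1=B_2=B$. Every circling equilibrium has $\rho_{1b}=\rho_{2b}$, $\bar x_1=-\bar x_2=s$ and $f_1=f_2=f$, where
\begin{equation}\label{e:sf}
s=\frac{A_2-A_1}{m_1+m_2},\qquad f=\frac{m_2A_1+m_1A_2}{m_1+m_2}.
\end{equation}
There is no equilibrium if $|s|\ge1$. For $|s|<1$ the following list is complete.
\begin{enumerate}
\item[(a)] Equilibria with both agents on one circle exist if and only if $B+f\sqrt{1-s^2}>0$. They satisfy
\[
R=\frac{\ell}{B+f\sqrt{1-s^2}},\qquad \rho=2R\sqrt{1-s^2}.
\]
If $B\ne0$ there is exactly one, and its circle is centered on the beacon. If $B=0$ there is one at every height along the axis.
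\item[(b)] An equilibrium with the agents on different circles exists if and only if
\begin{equation}\label{e:cond}
0<-\gamma f<B\sqrt{1-s^2}.
\end{equation}
It is unique. With $\nu=B^2/\gamma^2-f^2$, it is given by $\theta_1=\theta_2$ and
\begin{equation}\label{e:twist}
\begin{gathered}
\rho_{ib}=\frac{B}{\gamma\nu},\qquad \rho=\frac{-2f}{\nu},\qquad \kappa^2=\nu-s^2f^2,\\
\kappa p=-s^2f,\qquad \kappa^2q^2=(1-s^2)B^2/\gamma^2-f^2 .
\end{gathered}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Subtracting the equations \eqref{e:bal} gives $B(\bu_1-\bu_2)=(f_2-f_1)(p,q)$. The inner product with $\bu_1+\bu_2$ yields
\[
0=(f_2-f_1)\big[p(\cos\theta_1+\cos\theta_2)+q(\sin\theta_1+\sin\theta_2)\big].
\]
Both $\sin\theta_1+\sin\theta_2$ and $\tan\theta_1+\tan\theta_2=\kappa\rho q$ have the sign of $\theta_1+\theta_2$. Since $p\ge0$ and $(p,q)\ne0$, the bracket is positive. Thus $f_1=f_2$, which is \eqref{e:sf}. If $B\neq0$ we also get $\theta_1=\theta_2$.

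If $q=0$, then \eqref{e:geom} and \eqref{e:bal} say precisely that $p=\sqrt{1-s^2}$, $\kappa\rho=2p$, $\theta_1=-\theta_2$, $B\sin\theta_i=0$ and $\ell\kappa=B+fp$. This proves (a).

Let $q>0$. Then $B\ne0$ by \eqref{e:cross}, so $\theta_1=\theta_2=\theta$ and $\tan\theta=\kappa\rho q/2$. Define $\nu=B/(\gamma\rho_{ib})$. Then $B\cos\theta=\gamma\nu/\kappa$ and $B\sin\theta=\gamma\nu\rho q/2$. Solving the second component of \eqref{e:bal} for $f$ and inserting it in the first shows that \eqref{e:bal} is equivalent to
\begin{equation}\label{e:two}
-f=\tfrac12\gamma\nu\rho+k\kappa p,\qquad \nu\big(1-\tfrac12\kappa\rho p\big)=\kappa^2 .
\end{equation}
As $\kappa\rho p\le2$, we have $\nu>0$ and hence $B>0$. Multiplying the second equation by $p$ and using \eqref{e:geom} gives $\kappa p=\nu\rho s^2/2$. The first then gives $-f=\nu\rho/2>0$. Therefore $\kappa p=-s^2f$ and $\kappa^2=\nu-s^2f^2$. Moreover,
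\begin{equation}\label{e:rb}
\rho_{ib}^2=\frac1{\kappa^{2}}+\frac{\rho^2q^2}4=\frac{\rho^2}4+\frac{1-\kappa\rho p/2}{\kappa^2}=\frac{\rho^2}4+\frac1\nu .
\end{equation}
Multiplication by $\nu^2$ gives $B^2/\gamma^2=f^2+\nu$. The formula for $q$ follows from $q^2=1-s^2-p^2$, and $q>0$ gives \eqref{e:cond}.

Conversely, \eqref{e:cond} makes $\nu$, $\rho$, $\kappa^2$ and $\kappa^2q^2$ in \eqref{e:twist} positive. These values satisfy $\kappa^2(p^2+s^2)=s^2\nu$. With $\tan\theta_i=\kappa\rho q/2$ they therefore satisfy \eqref{e:geom}, and they satisfy \eqref{e:two} by substitution. Now \eqref{e:rb} shows that $\rho_{ib}=B/(\gamma\nu)$, so \eqref{e:bal} holds.
\end{proof}

\begin{remark}
For identical agents, $s=0$, $f=A$ and $\gamma=1$. With $\ell=\lambda$ we recover the formulas in Propositions~4.1 and~4.2 of \cite{GD17}, and (b) describes the stacked circles. The further branch with $\bar x_1\neq0$, left undecided in Remark~4.3 of that paper, does not exist. When $s\ne0$, the agents in (b) differ in phase as well as in height.
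\end{remark}

For $B_1\ne B_2$ we use the following rational functions of the single variable $s$:
\begin{gather*}
N=1-s^2,\qquad X=\frac1{2\ell}\Big[f_1+f_2+\frac{B_1^2-B_2^2}{N(f_2-f_1)}\Big],\qquad
c_i=\ell X-f_i,\qquad Z=\frac{B_1^2/N-c_1^2}{\gamma^2},\\
\Phi=\gamma(c_1+c_2)(X^2-s^2Z)+2X(\gamma^2Z-s^2c_1c_2).
\end{gather*}

\begin{proposition}\label{p:unequal}
Consider the system \eqref{e:loop} with $B_1\ne B_2$. It has finitely many circling equilibria, and they are exactly the following.
\begin{enumerate}
\item[(a)] One planar equilibrium for each $s\in(-1,1)$ with $B_1+f_1\sqrt N=B_2+f_2\sqrt N>0$. The common value is $\ell\kappa$.
\item[(b)] One equilibrium with $\phi=0$, provided that $B_1,B_2>0$, $A_1+A_2<0$ and $B_1^2-A_1^2=B_2^2-A_2^2>0$. The common value is $\kappa^2$, and $\tan\theta_i=-A_i/\kappa$.
\item[(c)] One equilibrium with $p,q>0$ for each root $s\in(-1,1)$ of $\Phi$ at which $f_1\ne f_2$, $X>0$, $Z>0$ and $B_i(Xc_i+\gamma Z)>0$ for $i=1,2$. It is given by
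\begin{equation}\label{e:gen}
\kappa^2=N(X^2+Z),\qquad (p,q)=\frac N\kappa\,(X,\sqrt Z),\qquad
\tan\theta_i=\sqrt Z\,\frac{c_i-\gamma X}{Xc_i+\gamma Z}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
If $q=0$, then $\theta_1=-\theta_2$ and $B_i\sin\theta_i=0$. Some $B_i$ is nonzero, so $\theta_1=\theta_2=0$, and \eqref{e:bal} reduces to (a). If $p=0$, then $s=0$ and $q=1$. Now \eqref{e:bal} reads $B_i\bu_i=(\kappa,-A_i)$, and \eqref{e:geom} gives $\rho=-(A_1+A_2)/\kappa^2$. This is (b).

Let $p,q>0$. For the moment define $(X,Y)=\kappa(p,q)/N$, $Z=Y^2$ and $c_i=\ell X-f_i$. The right side of \eqref{e:bal} equals $\ell X(p,q)+\gamma Y(q,-p)$, so \eqref{e:bal} becomes
\[
B_i\bu_i=c_i(p,q)+\gamma Y(q,-p)=\frac N\kappa\big(Xc_i+\gamma Z,\;Y(c_i-\gamma X)\big).
\]
Here $B_i\neq0$ by \eqref{e:cross}. A solution $\theta_i\in(-\pi/2,\pi/2)$ exists if and only if $B_i^2=N(c_i^2+\gamma^2Z)$ and $B_i(Xc_i+\gamma Z)>0$, and it is then given by \eqref{e:gen}. If $f_1=f_2$, then $B_1\bu_1=B_2\bu_2$, which forces $B_1=B_2$ because $\cos\theta_i>0$. So $f_1\ne f_2$, and the two equations for $B_i^2$ are equivalent to the formulas for $X$ and $Z$ displayed before the proposition.

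The second constraint in \eqref{e:geom} only determines $\rho$. The third becomes
\[
\sum_{i}\frac{c_i-\gamma X}{Xc_i+\gamma Z}=\frac{2NX}{X^2+s^2Z}.
\]
Multiply by $X$, subtract both sides from $2$, and divide by $X^2+Z$. The result is
\[
\sum_i\frac{\gamma}{Xc_i+\gamma Z}=\frac{2s^2}{X^2+s^2Z},
\]
which is $X\Phi=0$ after clearing denominators. Every step is reversible, so (c) follows.

It remains to prove finiteness. The values of $s$ in (a) are roots of the quartic $N(f_1-f_2)^2-(B_1-B_2)^2$. In (c) we may assume $X\not\equiv0$, and it suffices to show $\Phi\not\equiv0$. Put $g=(f_1-f_2)/2$ and $c=(c_1+c_2)/2$, and let $s\to\infty$ in these rational functions. Then $g$ grows linearly, $c=O(s^{-3})$, $X=O(s)$, and $\gamma^2Z\sim c_1c_2\sim-g^2$. Hence
\[
\frac{\Phi}{2s^2g^2X}=1+o(1)+\frac{c}{\gamma X}\,(1+o(1)).
\]
Since $\ell X=c+(f_1+f_2)/2$, the ratio $c/(\gamma X)$ tends to $0$, unless $f_1+f_2\equiv0$ and $k=0$, when it equals $1$. In both cases $\Phi\not\equiv0$.
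\end{proof}

\section{Stability of Circling Equilibria}\label{s:stab}

In this section length and time are measured in units of the circling radius. This multiplies $A_i,B_i,m_i,n_i$ by $R$ and makes $R=1$. Let $\xi_i,\varphi_i,\zeta_i$ be the perturbations of the radius, azimuth and height of agent $i$ in the rotating frame. To first order, $\bx_i=(\dot\xi_i,1,\dot\zeta_i)$, the radial acceleration is $-1+\xi_i+\ddot\xi_i$, and
\begin{equation}\label{e:phi}
\dot\varphi_i=-\xi_i .
\end{equation}
The tangent space of the $SO(3)$-orbit is invariant under this ten-dimensional linearization and carries the eigenvalues $0,\pm\ii$. So the characteristic polynomial $\Pi(z)$ on $\Me$ is obtained by removing a factor $z(z^2+1)$.

\subsection{Planar Equilibria}

\begin{proposition}\label{p:planar}
Consider a planar circling equilibrium of \eqref{e:loop}, with arbitrary parameters. Put $t_i=s_i/p$, $M_i=m_ip^2-f_is_i$, and
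\[
D_i=z^3+(M_i+n_i)z^2+z+M_i,\qquad E_i=z^2+(M_i+n_i-kt_i)z+\ell-M_it_i .
\]
Then
\begin{equation}\label{e:Pi}
\Pi(z)=\frac{D_1E_2+D_2E_1}{2}\left[z^2+\frac{s(B_1-B_2)}{p}\,z+\frac{\gamma(B_1+B_2)-2s^2B_1B_2}{2p^2}\right].
\end{equation}
\end{proposition}

\begin{proof}
We have $\rho=2p$, $1-\tilde x=2p^2$ and $f_ip=\ell-B_i$. By reflection symmetry, the in-plane and normal perturbations decouple.

In the plane, \eqref{e:loop} says that the turning rate of agent $i$ is $k$ times that of the baseline, plus
\[
(A_i+m_i\bar x_i)(1-\bar x_i^2)^{1/2}+(B_i+n_i\bar x_{ib})(1-\bar x_{ib}^2)^{1/2}.
\]
Let $\vartheta_i$ and $\chi$ be the perturbations of the heading angle and of the baseline angle. Then
\[
\dot\vartheta_i=k\dot\chi-M_i(\vartheta_i-\chi)-n_i(\vartheta_i-\varphi_i),\qquad
\dot\xi_i=\varphi_i-\vartheta_i,\qquad \chi=\tfrac12\textstyle\sum_i(\varphi_i-t_i\xi_i).
\]
With \eqref{e:phi} and $z=d/dt$, this reads $D_i\varphi_i=(kz+M_i)\chi$, where $\chi=\frac12\sum_i(1+t_iz)\varphi_i$. Since $D_i-(kz+M_i)(1+t_iz)=zE_i$, the determinant is $z(D_1E_2+D_2E_1)/2$.

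The normal component of \eqref{e:loop} linearizes to $Q_i\zeta_i+S_i(\zeta_i-\zeta_j)=0$, where
\[
Q_i=z^2-(\ell-B_i)t_iz+B_i,\qquad 2S_i=k(1-t_iz)+(\ell-B_i)/p^2 .
\]
The determinant $Q_1Q_2+S_1Q_2+S_2Q_1$ is a monic quartic. It is divisible by $z^2+1$, because tilting the plane is a normal perturbation. Its cubic coefficient is $s(B_1-B_2)/p$, and its constant term is the last fraction in \eqref{e:Pi}. These determine the quotient.
\end{proof}

For identical agents, \eqref{e:Pi} becomes
\begin{equation}\label{e:Pisym}
\Pi(z)=\big(z^2+(m+n)z+\ell\big)\big(z^3+(m+n)z^2+z+m\big)\big(z^2+B\big).
\end{equation}
The first two factors are Hurwitz. They have the same form as the factors found for the planar law in \cite[Section~5.2]{GD15}. The last factor appears only in three dimensions.

\subsection{Equilibria on Two Circles}

\begin{proposition}\label{p:saddle}
Consider the system \eqref{e:loop} with $B_1=B_2$. Whenever the equilibrium of Proposition~\ref{p:equal}(b) exists, its linearization has a positive real eigenvalue. It is therefore unstable.
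\end{proposition}

\begin{proof}
It suffices to prove $\Pi(0)<0$. We verify this for identical agents and then show that $\Pi(0)$ never vanishes. For fixed $k$, the set of $(m_i,n_i,s,f,B)$ satisfying \eqref{e:cond} is connected, and the equilibrium depends continuously on these parameters. The claim will follow.

\emph{Identical agents.} Here $p=s=0$, $B\cos\theta=1$, and $A=-h$, where $h=\tan\theta>0$. Measure $\zeta_i$ along the axial vector of agent $i$. Put $\bw_i=(\xi_i,\zeta_i)$, $\bu=(\cos\theta,\sin\theta)$ and $\bt=(-\sin\theta,\cos\theta)$. To first order,
\[
\be_i=\Big(\frac{\xi_i-\xi_j}{2h},\frac{\varphi_i-\varphi_j}{2h},1\Big),\qquad
\bar x_i=\dot\zeta_i+\frac{\varphi_i-\varphi_j}{2h},\qquad \bar x_{ib}=\bu\cdot\dot\bw_i ,
\]
and the last term of \eqref{e:loop} vanishes. Thus
\[
\ddot\bw_i+n\,\bu\bu^{T}\dot\bw_i+\bt\bt^{T}\bw_i+\big(\tfrac12(\xi_1+\xi_2),\;m\bar x_i\big)=0 .
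\]
The sum $\bw_1+\bw_2$ obeys a second-order equation with damping matrix $n\bu\bu^T+\operatorname{diag}(0,m)$ and stiffness matrix $\bt\bt^T+\operatorname{diag}(1,0)$. Both are positive definite, so the sum contributes a Hurwitz quartic. The variable $\varphi_1+\varphi_2$ contributes the factor $z$. The differences, together with \eqref{e:phi}, contribute
\begin{multline*}
z^2(z+n)(z^2+1)+mz^2(z^2+nz\cos^2\theta+\sin^2\theta)+m(nz-1)\cos^2\theta\\
=(z^2+1)\big(z^3+(m+n)z^2+mnz\cos^2\theta-m\cos^2\theta\big).
\end{multline*}
Hence $\Pi(0)<0$.

\emph{Nondegeneracy for all parameters.} By \eqref{e:cross}, the vectors $\bu$ and $(p,q)$ are independent. They are the projections of $\bb_i$ and $\be_i$ onto $\bx_i^\perp$. So the agents and the beacon are not collinear, and varying $\bx_1,\bx_2$ shows that $\dot\rho=\bar x_1+\bar x_2$, $\dot\rho_{1b}=\bar x_{1b}$ and $\dot\rho_{2b}=\bar x_{2b}$ have independent differentials. Their common zero set $\mathcal S\subset\Me$ is locally a four-dimensional manifold, and every kernel vector of the linearization is tangent to it.

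On $\mathcal S$ the velocities preserve the side lengths of a nondegenerate triangle. Hence $\bx_i=\Omega\times\br_i$ for a unique $\Omega$ that depends smoothly on the state, and $(\kappa,\phi,\theta_1,\theta_2)$ are coordinates on $\mathcal S$. Subtracting this infinitesimal rotation from the vector field leaves only the residuals of \eqref{e:bal}, which lie in the velocity components. A nonzero vector of this form is not tangent to the $SO(3)$-orbit, since the triangle is nondegenerate. A kernel vector therefore annihilates the differentials of these residuals.

Let a prime denote differentiation along a kernel vector. The difference of the equations \eqref{e:bal} gives
\[
B(\theta_1'-\theta_2')\,\bt+(m_1+m_2)\,s'\,(p,q)=0 .
\]
As $\bu\cdot(p,q)>0$, we get $s'=0$ and $\theta_1'=\theta_2'$. The kernel vector is thus the velocity of a curve in $\mathcal S$ on which $\theta_1=\theta_2$. Along this curve, solve the linear system $B\bu+f(p,q)=\kappa(\ell+kq^2,-kpq)$ for $B$ and $f$. The residuals are stationary and $s'=0$, so the solution has $B'=f'=0$. But \eqref{e:twist} recovers each point of the curve as a smooth function of its values $(s,f,B)$. The velocity of the curve is therefore zero, and $\Pi(0)\ne0$.
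\end{proof}

\begin{remark}
For identical agents, the cubic above has one positive root. Its other two roots have negative sum and positive product. The stacked circles are thus a hyperbolic saddle, and the solutions that converge to them form a hypersurface. The small region of attraction suggested by the simulations in \cite{GD17} has measure zero.
\end{remark}

\begin{corollary}\label{c:no}
If $\mu_1^ba_{1b}=\mu_2^ba_{2b}$, then no circling equilibrium is exponentially stable, and no non-planar one is asymptotically stable.
\end{corollary}

\begin{proof}
The hypothesis is $B_1=B_2=B$. For $B=0$ the equilibria are not isolated. For $B\ne0$, the non-planar equilibrium is unstable by Proposition~\ref{p:saddle}, and at the planar one the last factor of \eqref{e:Pi} has roots with sum zero.
\end{proof}

\subsection{Identical Agents on One Circle}

For $B\ge0$ the polynomial \eqref{e:Pisym} does not decide stability. We use the reduction principle \cite[Chapters~1--2]{Carr}. It states that if no eigenvalue has positive real part, an equilibrium is stable, or asymptotically stable, whenever it is so on a center manifold. In the stable case, every nearby solution differs from some solution on the center manifold by an exponentially decaying term.

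Let $\Sigma$ be the set of states in which a half-turn about a line through the beacon exchanges the positions and velocities of the agents, and $(\br_1-\br_2)\times(\bx_1-\bx_2)\neq0$.

\begin{proposition}\label{p:identical}
Consider identical agents with $A+B>0$, and the equilibria of Proposition~\ref{p:equal}(a), in units with $R=1$.
\begin{enumerate}
\item[(a)] If $a_0>0$, the centered circle is unstable.
\item[(b)] If $a_0=0$, every circle in the family is Lyapunov stable. Near a circle that is not centered on the beacon, each solution converges exponentially to a member of the family.
\item[(c)] If $a_0<0$, the centered circle is asymptotically stable, and its region of attraction contains all of $\Sigma$. For every non-planar solution that converges to it, the midpoint $\mathbf c=(\br_1+\br_2)/2$ satisfies
\begin{equation}\label{e:rate}
\lim_{t\to\infty}t\Big(|\mathbf c|^2+\frac{|\dot{\mathbf c}|^2}{B}\Big)=\frac{4}{m|T|^2+n|1+T|^2},\qquad
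T=\frac{(1+2\ell)B-2\ii n\sqrt B}{\ell-4B+2\ii(m+n)\sqrt B}.
\end{equation}
The distance of such a solution from the equilibrium in $\Me$ is of exact order $t^{-1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from \eqref{e:Pisym}, since $B<0$. From now on $B\ge0$, and $R=1$ means $A+B=\ell$.

\emph{A Lyapunov function on $\Sigma$.} The half-turn symmetry is preserved because the agents are identical. In cylindrical coordinates about its axis, let agent 1 have radius $\varrho$, height $\zeta$ and velocity $(\dot\varrho,v,\dot\zeta)$. Orient the axis so that $v>0$, and put $\rho_b=(\varrho^2+\zeta^2)^{1/2}$. The axis points along $(\br_1-\br_2)\times(\bx_1-\bx_2)$, so $(\varrho,\dot\varrho,\zeta,\dot\zeta)$ parametrize $\Sigma$ as a submanifold of $\Me$. Equation \eqref{e:loop} becomes
\begin{equation}\label{e:Sigma}
\begin{aligned}
\ddot\varrho&=\ell v^2/\varrho-(A+m\dot\varrho)(1-\dot\varrho^2)-(B+n\dot\rho_b)(\varrho/\rho_b-\dot\varrho\dot\rho_b),\\
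\ddot\zeta&=(A+m\dot\varrho)\dot\varrho\dot\zeta-(B+n\dot\rho_b)(\zeta/\rho_b-\dot\zeta\dot\rho_b),\\
\dot v/v&=-\ell\dot\varrho/\varrho+(A+m\dot\varrho)\dot\varrho+(B+n\dot\rho_b)\dot\rho_b .
\end{aligned}
\end{equation}
In the spirit of \cite{JK}, we add a logarithmic heading term to a potential. The last equation of \eqref{e:Sigma} gives
\begin{equation}\label{e:V}
V=\ell(\varrho-1-\log\varrho)+B(\rho_b-\varrho)-\log v,\qquad \dot V=-m\dot\varrho^2-n\dot\rho_b^2 .
\end{equation}
All three terms of $V$ are nonnegative. With $\xi=\varrho-1$, the linearization of \eqref{e:Sigma} at the centered circle is
\[
\ddot\xi+(m+n)\dot\xi+\ell\xi=0,\qquad \ddot\zeta+B\zeta=0 .
\]
By \eqref{e:Pisym}, the three remaining eigenvalues on $\Me$ have negative real part. A center manifold of \eqref{e:Sigma} is therefore a center manifold of the full shape dynamics. In particular, stability or asymptotic stability of the centered circle within $\Sigma$ implies the same property in $\Me$.

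\emph{Proof of (b).} Take the circle at height $\tan\theta\ne0$, and measure both heights in the same direction. Let $\bw_i=(\xi_i,\zeta_i)$ and $\bu=(\cos\theta,\sin\theta)$. To first order, $\rho=2+\xi_1+\xi_2$, $\tilde x=-1$ and $\bar x_i=\dot\xi_i-(\varphi_i-\varphi_j)/2$, so
\[
\ddot\bw_i+n\,\bu\bu^T\dot\bw_i+\big(\xi_i-\tfrac k2(\xi_1+\xi_2)+m\bar x_i,\;\tfrac12(\zeta_i-\zeta_j)\big)=0 .
\]
Taking sums and differences, with $\sigma=\sin^2\theta\in(0,1)$, we find
\[
\Pi(z)=z\big(z^3+(m+n)z^2+(\ell+mn\sigma)z+\ell n\sigma\big)\big(z^3+(m+n)z^2+(1+mn\sigma)z+m\big).
\]
Both cubics satisfy the Routh--Hurwitz conditions. The curve of equilibria is thus a center manifold, and the reduction principle gives the claims for this circle.

For the centered circle, fix $\epsilon>0$ and start in $\Sigma$ with $|\zeta|<\epsilon$ and $V$ small. By \eqref{e:V}, the quantities $\xi,\dot\varrho,\dot\zeta$ stay as small as we wish. If $|\zeta|$ ever reaches $\epsilon$, the state is then close to the stable equilibrium at height $\pm\epsilon$, and $|\zeta|<2\epsilon$ from that time on. This proves stability in $\Sigma$, and hence in $\Me$.

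\emph{Convergence in (c).} For $B>0$ the sublevel sets of $V$ are compact in $\Sigma$, and $V$ vanishes only at the centered circle. On a solution with $\dot V\equiv0$, both $\varrho$ and $\rho_b$ are constant. Then $\zeta$ is constant and $v=1$, and \eqref{e:Sigma} forces $\zeta=0$ and $\varrho=1$. LaSalle's principle gives global asymptotic stability in $\Sigma$. Local asymptotic stability in $\Me$ follows.

\emph{The rate in (c).} Put $\omega=\sqrt B$. On a $C^4$ center manifold in $\Sigma$, write $\zeta=\alpha\cos\psi$ and $\dot\zeta=-\omega\alpha\sin\psi$. There $\xi,\dot\xi=O(\alpha^2)$, $\dot\psi=\omega+O(\alpha)$, and $V=B\alpha^2/2+O(\alpha^3)$. Expanding the first equation of \eqref{e:Sigma} gives
\[
\ddot\xi+(m+n)\dot\xi+\ell\xi=\tfrac12B\zeta^2-\ell\dot\zeta^2-n\zeta\dot\zeta+O(\alpha^3).
\]
The oscillating part of the quadratic forcing is $\frac14\alpha^2\operatorname{Re}\big[((1+2\ell)B-2\ii n\omega)e^{2\ii\psi}\big]$. Matching quadratic terms shows that the oscillating part of $\xi$ is $\frac14\alpha^2\operatorname{Re}(Te^{2\ii\psi})$, up to $O(\alpha^3)$. Since $\dot\rho_b=\dot\xi+\zeta\dot\zeta+O(\alpha^3)$,
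\[
\dot\varrho=-\tfrac12\omega\alpha^2\operatorname{Im}(Te^{2\ii\psi})+O(\alpha^3),\qquad
\dot\rho_b=-\tfrac12\omega\alpha^2\operatorname{Im}((1+T)e^{2\ii\psi})+O(\alpha^3).
\]
Along a nonconstant solution on the center manifold, \eqref{e:V} now gives
\[
\frac d{dt}\frac1V=\frac1B\Big[m\big(\operatorname{Im}(Te^{2\ii\psi})\big)^2+n\big(\operatorname{Im}((1+T)e^{2\ii\psi})\big)^2\Big]+O(\alpha).
\]
We know that $\alpha\to0$ and $\dot\psi\to\omega$. The time average of the right side therefore tends to its mean over $\psi$, which is $(m|T|^2+n|1+T|^2)/(2B)>0$. It follows that $t\alpha^2$ tends to the constant in \eqref{e:rate}. On $\Sigma$ we have $\alpha^2=|\mathbf c|^2+|\dot{\mathbf c}|^2/B$, and the right side is a smooth function on $\Me$. Also, distance to the equilibrium on the center manifold is comparable to $\alpha$.

By the reduction principle, both conclusions hold for every convergent solution, except those that converge exponentially. The latter eventually lie on the five-dimensional local stable manifold. Planar states form a five-dimensional invariant manifold whose eigenvalues are the roots of the first two factors of \eqref{e:Pisym}. By uniqueness of the stable manifold, the two coincide locally. Thus only planar solutions are exceptional.
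\end{proof}

\begin{remark}
The equilibrium in (c) persists as a planar equilibrium under small changes of the parameters. By \eqref{e:Pi} and continuity, it becomes exponentially stable if $s(B_1-B_2)>0$ and unstable if $s(B_1-B_2)<0$. If only the beacon offsets are mismatched, Proposition~\ref{p:unequal}(a) gives $B_1-B_2=-2msp$. Every sufficiently small nonzero mismatch of this kind therefore makes it unstable.
\end{remark}

\section{Exponentially Stable Non-planar Formations}\label{s:design}

By Corollary~\ref{c:no}, an asymptotically stable non-planar formation requires $B_1\neq B_2$. We now construct such formations. Fix $R>0$ and heights with $|\eta_1|>|\eta_2|$. The target is the rigid rotation, about the third coordinate axis, of
\begin{equation}\label{e:target}
\br_1=(R,0,\eta_1),\qquad \br_2=(-R,0,\eta_2),\qquad \bx_1=-\bx_2=(0,1,0).
\end{equation}
Let $d_i=\br_i\cdot\be_i$, and let $H$ be the distance from the beacon to the line through the agents. Then $\rho=d_1+d_2$ and $\rho_{ib}^2=H^2+d_i^2$. At the target,
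\[
\rho d_i=2R^2+\eta_i(\eta_i-\eta_j),\qquad \rho H=R\,|\eta_1+\eta_2|>0,\qquad d_1>d_2 .
\]

We use a theorem of Fisher and Fuller \cite{FF,Bal}: if all leading principal minors of a real square matrix are positive, then multiplying it on the left by a suitable positive diagonal matrix makes all its eigenvalues positive.

\begin{proposition}\label{p:design}
Consider a target \eqref{e:target} with $|\eta_1|>|\eta_2|$, and suppose that
\begin{equation}\label{e:des}
\eta_2(\eta_1-\eta_2)\le2R^2,\qquad 2\ell\,(H^2-2d_1d_2)<d_1(d_1-d_2).
\end{equation}
Then there are gains $\mu_i,\mu_i^b>0$ and offsets $a_i,a_{ib}\in[-1,1]$ for which the target is a circling equilibrium that is locally exponentially stable in $\Me$. For the law of \cite{GD17}, the second inequality holds for all sufficiently small $\lambda$, so only the first is needed when $\lambda$ may be chosen.
\end{proposition}

\begin{proof}
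Near the target, $P=(\rho_{2b},\rho,\rho_{1b})$ and $W=(\bar x_1,\bar x_{1b},\bar x_2,\bar x_{2b})$ are coordinates on $\Me$, because the triangle is nondegenerate and the velocities are normal to it at the target. We have $\dot P=CW=(\bar x_{2b},\,\bar x_1+\bar x_2,\,\bar x_{1b})$. At $W=0$, equation \eqref{e:loop} gives $\dot\bx_i=-(A_i+2k/\rho)\be_i-B_i\bb_i$. Hence
\[
\begin{pmatrix}\dot{\bar x}_i\\ \dot{\bar x}_{ib}\end{pmatrix}
=\begin{pmatrix}2/\rho\\ 1/\rho_{ib}\end{pmatrix}-G_i\begin{pmatrix}A_i+2k/\rho\\ B_i\end{pmatrix}
=G_i\begin{pmatrix}\hat A_i(P)-A_i\\ \hat B_i(P)-B_i\end{pmatrix},
\]
where $G_i$ is the Gram matrix of $\be_i,\bb_i$. With $\delta=(d_1-d_2)/(\rho H^2)>0$, the functions on the right are
\[
\hat A_1=\frac{2\ell}\rho+\delta d_1,\qquad \hat B_1=-\delta\rho_{1b},\qquad
\hat A_2=\frac{2\ell}\rho-\delta d_2,\qquad \hat B_2=\delta\rho_{2b}.
\]
Fix $A_i,B_i$ at the values of these functions at the target. The target is then an equilibrium for all gains.

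\emph{Reduction for large gains.} Let $\hat F=(\hat A_1,\hat B_1,\hat A_2,\hat B_2)$ and $G=\operatorname{diag}(G_1,G_2)$. Take $\operatorname{diag}(m_1,n_1,m_2,n_2)=\mathcal D/\epsilon$, with $\mathcal D=\operatorname{diag}(m_1^0,n_1^0,m_2^0,n_2^0)$. The Jacobian is
\[
J=\begin{pmatrix}0&C\\ G\hat F'&K-G\mathcal D/\epsilon\end{pmatrix},
\]
where $K$ does not depend on the gains. As $\epsilon\to0$, four eigenvalues of $\epsilon J$ tend to those of $-G\mathcal D$. These are negative, since $G$ and $\mathcal D$ are positive definite. In $\epsilon zI-J$, multiply the last four columns by $\epsilon$ and divide the first three rows by $\epsilon$. This shows that
\[
\epsilon\det(\epsilon zI-J)\longrightarrow\det(G\mathcal D)\,\det\big(zI-C\mathcal D^{-1}\hat F'\big)
\]
locally uniformly in $z$. So the other three eigenvalues of $J$, divided by $\epsilon$, tend to those of
\begin{equation}\label{e:slow}
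C\mathcal D^{-1}\hat F'=\frac{\partial}{\partial P}\Big(\frac{\hat B_2}{n_2^0},\ \frac{\hat A_2}{m_2^0}+\frac{\hat A_1}{m_1^0},\ \frac{\hat B_1}{n_1^0}\Big).
\end{equation}
We claim that the leading principal minors of $\partial(\hat B_2,\hat A_2,\hat B_1)/\partial P$ have signs $-,+,-$. Granting this, the Fisher--Fuller theorem provides $n_2^0,m_2^0,n_1^0$ that make \eqref{e:slow} Hurwitz when the $\hat A_1$ term is omitted. It remains Hurwitz with that term if $m_1^0$ is large. For small $\epsilon$, the matrix $J$ is then Hurwitz, and the offsets $a_i=-A_i/m_i$ and $a_{ib}=-B_i/n_i$ lie in $[-1,1]$.

\emph{The three minors.} Their signs are unchanged if we differentiate with respect to the squared lengths $(\rho_{2b}^2,\rho^2,\rho_{1b}^2)$ and divide the rows by $\delta\rho_{2b}$, $\delta$ and $\delta\rho_{1b}$. We may also replace the last column by the sum of all three columns, weighted by the squared lengths. Euler's identity evaluates this sum, since $\hat F$ is homogeneous of degree $-1/2$ in the squared lengths.

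We have $d_2=(\rho^2+\rho_{2b}^2-\rho_{1b}^2)/(2\rho)$ and $\delta=(\rho_{1b}^2-\rho_{2b}^2)/(\rho H)^2$. By Heron's formula, the derivatives of $(\rho H)^2$ with respect to $\rho_{2b}^2$ and $\rho^2$ are $\rho d_1$ and $H^2-d_1d_2$. The corresponding derivatives of $\log\delta$ are
\[
L_1=-\frac1{\rho(d_1-d_2)}-\frac{d_1}{\rho H^2},\qquad L_2=-\frac{H^2-d_1d_2}{\rho^2H^2}.
\]
With $\Lambda=\ell H^2/(d_1-d_2)>0$, the matrix becomes
\[
\begin{pmatrix}
L_1+\frac1{2\rho_{2b}^2}&L_2&-\frac12\\[4pt]
-d_2L_1-\frac1{2\rho}&\ -d_2L_2-\frac{d_1+2\Lambda}{2\rho^2}\ &\frac{d_2}2-\Lambda\\[4pt]
-L_1&-L_2&\frac12
\end{pmatrix}.
\]
Its first minor $\Delta_1$ is negative, because $d_1>\rho/2$ and $\rho_{2b}\ge H$. Using $(H^2-d_1d_2)^2=\rho_{1b}^2\rho_{2b}^2-\rho^2H^2$, the second is
\[
\Delta_2=-\frac{\Lambda\Delta_1}{\rho^2}+\frac1{2\rho^3}\left[\frac{d_2}{d_1-d_2}+\frac{\rho(\rho+d_2)}{2\rho_{2b}^2}\right].
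\]
It is positive, since the first inequality in \eqref{e:des} says that $d_2\ge0$. Adding the first row to the third gives
\[
\Delta_3=-\frac1{8\rho^2\rho_{2b}^2}\left[d_1-\frac{2\ell(H^2-2d_1d_2)}{d_1-d_2}\right],
\]
which is negative by the second inequality. This proves the claim. The last assertion of the proposition holds because $\ell=\lambda$ for the law of \cite{GD17} and $d_1(d_1-d_2)>0$.
\end{proof}

\begin{remark}
For $R=1$, $\eta_1=2$ and $\eta_2=0$ we have $H=d_2=1/\sqrt2$ and $d_1=3/\sqrt2$. Condition \eqref{e:des} then holds for both laws and every $\lambda$. The construction gives $B_1=-\sqrt5$ and $B_2=1$, so the two beacon offsets have opposite signs. As with any rotation-invariant law, the direction of the axis is set by the initial conditions.
\end{remark}

\section{Conclusion}\label{s:concl}

We have characterized the circling equilibria of two agents and one beacon for arbitrary parameters, under both the original and the bearing-only law. For identical agents, the only asymptotically stable equilibrium is the centered circle with $a_0<0$. Convergence to it is slow because the oscillation normal to its plane has no linear damping. Unequal beacon terms are necessary for exponential stability, and they make it attainable for the non-planar formations of Proposition~\ref{p:design}.

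Apart from convergence on $\Sigma$, our stability results are local. We have not determined the full regions of attraction or the stability of every equilibrium of non-identical agents. Cyclic pursuit with more than two agents is also not treated here.

\end{document}
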